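# Exact Kronecker kernel matrix completion in almost linear time under random sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kronecker kernel matrix completion and extrapolation (KKMCEX) estimates an $N\times L$ matrix from $S$ entries by solving a dense $S\times S$ system. Its ridge regression variant (RRMCEX) is cheaper, but discards part of the kernel. We ask what the discarded part looks like when the entries are drawn at random, and show that it can be replaced, in the spectral sense, by noise that is independent across small clusters of samples. A weighted RRMCEX therefore preconditions KKMCEX, whose coefficients are obtained to high accuracy in $S\,2^{O(\sqrt{\log NL})}$ operations. This holds for regularized Laplacian kernels of arbitrary and possibly different orders on cycles, at every sampling density, and for every regularization parameter including zero. The preconditioner extends to tensors and to sums of Kronecker products.

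## I. Introduction

Kernels let matrix completion use prior similarity between rows and between columns. Giménez-Febrer, Pagès-Zamora and Giannakis [1] combine two such kernels into $K_z=K_y\otimes K_x$ and propose two estimators. KKMCEX is kernel ridge regression with $K_z$ and parameter $\mu$, and costs $O(S^3)$. RRMCEX keeps $d$ features of $K_z$ and lumps the remainder with the noise. It costs $O(d^2S)$, and its bias is visible in the noiseless tests of [1], which sample entries uniformly at random.

Fast exact solvers are available when the samples form a full or sparse grid [2], [3]. The construction of [3] has been extended to scattered points [4], although we know of no proven near-linear bound for the resulting product-kernel systems. The near-linear factorizations of [5] concern Green's functions of elliptic operators, a class that excludes product kernels.

For general patterns, multiplication by the sampled kernel is fast [6], [7], and the hurdle is the number of iterations. For small $\mu$ the condition number grows polynomially, and Nyström preconditioners [8] need rank comparable to $S$. Conjugate gradients then guarantee about $S^2$ operations, an order recently attained in bit complexity for sparse systems [9]. We know of no published subquadratic bound that is uniform in $\mu$ and in the sampling density.

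The present work asks whether the term discarded by RRMCEX really behaves like noise, and whether this can be used to remove the bias. The answer is affirmative once the noise may be correlated within small clusters. The analysis rests on two results. First, if a random sample explains only a small fraction of the variance in every direction, then the sampled kernel matrix is nearly block diagonal. This holds for *every* positive definite kernel. Second, for the kernels of interest one can construct an auxiliary kernel with this property that defines nearly the same norm as $K_z+\mu I$ on functions vanishing at the samples.

Section II fixes the setting, and Section III states the main result. Sections IV and V develop the two ingredients, Section VI counts operations, and Section VII concludes. The longer proofs are in the Appendix.

**Notation.** The number of entries is $n$, assumed sufficiently large, and
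$$k:=2^{\lceil\sqrt{\log_2 n}\,\rceil}.$$
Thus $k$ exceeds every fixed power of $\log n$, while $k^{O(1)}=n^{o(1)}$. We write $A\approx A'$ if $k^{-O(1)}A'\preceq A\preceq k^{O(1)}A'$, and use $\asymp$ for equality up to constant factors. Constants, including the generic $C$, depend only on the parameters $D,\alpha,C_0$ and the kernel orders introduced below. Costs count real arithmetic operations and elementary function evaluations.

## II. Preliminaries

Entries are indexed by $\mathcal Z=\mathbb Z_{N_1}\times\dots\times\mathbb Z_{N_D}$, with $N_a\ge3$ and $D$ fixed. Matrices correspond to $D=2$ and $n=NL$. For $c\subseteq\mathcal Z$, let $\mathbf S_c$ be the binary sampling matrix and $A_c:=\mathbf S_cA\mathbf S_c^T$. Given observations $\bar m$ on a set $\Omega$, and $K:=K_z+\mu I$, the KKMCEX estimate is
$$\hat v=K_z\hat\gamma,\qquad \hat\gamma=\mathbf S_\Omega^TK_\Omega^{-1}\bar m. \tag{1}$$

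For a positive definite $H$, put $\|f\|_H^2:=f^*H^{-1}f$ and
$$X_c:=\mathbf S_c^TH_c^{-1}\mathbf S_c,\qquad \Pi_c:=H^{1/2}X_cH^{1/2}.$$
The matrix $\Pi_c$ is an orthogonal projection of rank $|c|$ that increases with $c$, and
$$f^*X_cf=\min\{\|g\|_H^2:\ g=f\text{ on }c\}. \tag{2}$$

A matrix is *stationary* if it commutes with translations of $\mathcal Z$. Its eigenvectors are then $e_\xi(x)=n^{-1/2}\exp(2\pi i\sum_a\xi_ax_a/N_a)$, and its eigenvalues form its *symbol*. Let $|\xi_a|$ be the cyclic distance to $0$, and $\langle\xi_a\rangle:=1+|\xi_a|$.

**Definition 1.** A real stationary kernel is *moderate*, with integer exponent $\alpha\ge1$ and constant $C_0$, if its symbol $\lambda$ is positive and
$$\lambda(\xi)\le C_0\,\lambda(\zeta)\prod_a\max\{1,\langle\zeta_a\rangle/\langle\xi_a\rangle\}^{\alpha}\qquad\text{for all }\xi,\zeta. \tag{3}$$

In words, the spectrum essentially decreases in each frequency, at most polynomially fast. If $\Lambda_N$ is the Laplacian of the $N$-cycle and $0\le\eta\le N^2$, then $(I+\eta\Lambda_N)^{-p}$ has symbol $\asymp(1+\sqrt\eta\,\langle\xi\rangle/N)^{-2p}$. Hence
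$$K_z=(I+\eta_y\Lambda_L)^{-p_y}\otimes(I+\eta_x\Lambda_N)^{-p_x},\qquad 0<\eta_x\le N^2,\quad 0<\eta_y\le L^2, \tag{4}$$
is moderate for any fixed real $p_x,p_y>0$. Nonnegative combinations preserve (3) with the same constants. In particular, $K$ is moderate uniformly in $\mu\ge0$ whenever $K_z$ is.

We will use the matrix Chernoff bound in the following form.

**Lemma 1** [10]. *Let $Z$ be a sum of independent $d\times d$ matrices, each between $0$ and $RI$. Each of the inequalities $Z\preceq2\,\mathbb EZ+uRI$ and $Z\succeq\frac12\mathbb EZ-uRI$ fails with probability at most $de^{-u}$.*

This is Markov's inequality applied to $\mathbb E\operatorname{Tr}\exp\{[\vartheta Z-(e^\vartheta-1)\mathbb EZ]/R\}\le d$ at $\vartheta=\pm1$.

## III. RRMCEX as a preconditioner

Consider the hyperbolic cross
$$\mathcal C:=\Big\{\xi:\ \prod_a\min\{\langle\xi_a\rangle,N_a/4\}\le k^{3D+35}S\Big\},$$
which is covered by $O(\log^Dn)$ boxes of $Sk^{O(1)}$ frequencies each. Let $Q$ have columns $\{e_\xi\}_{\xi\in\mathcal C}$, and let $\Sigma$ hold the corresponding eigenvalues of $K$. The sampled feature matrix is $\Phi:=\mathbf S_\Omega Q\Sigma^{1/2}$.

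**Theorem 1.** *Let $K_z$ be moderate, with a symbol that can be evaluated at unit cost. Let $\mu\ge0$ and $1\le S\le n$, and let $\Omega$ be a uniformly random set of $S$ entries. With probability at least $1-n^{-7}$, a randomized algorithm computes in $Sk^{O(1)}$ operations a block diagonal $B\succ0$, with blocks of size at most $k$, and a diagonal $\Delta$ such that*
$$K_\Omega\approx B+\Phi\Phi^*,\qquad I+\Phi^*B^{-1}\Phi\approx\Delta. \tag{5}$$
*On the same event, for every $\bar m$ and $0<\varepsilon<1/4$, the vector $\hat\gamma$ is obtained to relative error $\varepsilon$ with $k^{O(1)}\log(1/\varepsilon)$ products by $K_\Omega$ and $Sk^{O(1)}\log^{O(1)}(1/\varepsilon)$ further operations.*

**Corollary 1.** *For the kernels in (4), the total cost is $S\,2^{O(\sqrt{\log NL})}\log^{O(1)}(1/\varepsilon)$, uniformly in $\eta_x,\eta_y$ and $\mu$. The whole completed matrix then follows by FFT in $O(NL\log NL)$ operations.*

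To interpret (5), note that the matrix inversion lemma gives
$$(B+\Phi\Phi^*)^{-1}r=B^{-1}(r-\Phi\hat u),\qquad \hat u=\arg\min_u\ (r-\Phi u)^*B^{-1}(r-\Phi u)+\|u\|^2. \tag{6}$$
For $B=\mu I$, the minimization in (6) is RRMCEX with features $\Phi$. The first relation in (5) says that, with the right $B$, repeating this fit on the residuals converges quickly to KKMCEX. The second says that each fit is well conditioned after diagonal scaling, even though there can be more features than samples.

**Remark 1.** Adding a local correction to a feature approximation is an established idea, both in modeling [11] and in preconditioning [12]. The contribution here is the guarantee (5), which needs no noise floor. The blocks are found adaptively, and their entries come from an auxiliary kernel.

From now on $\Omega$ contains each entry independently with probability $q:=S/n$. The event $|\Omega|=S$ has probability at least $1/(n+1)$, so it suffices to bound the failure probability in this model by $k^{O(1)}n^{-9}$.

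## IV. Cluster structure of a sampled kernel

Fix $H\succ0$, and define the *overlap* of two sets as $o(c,c'):=\operatorname{Tr}(\Pi_c\Pi_{c'})$. It increases with both arguments. Given a partition of $\Omega$ into clusters, let $B$ be the block diagonal part of $H_\Omega$, and $G:=B^{-1/2}H_\Omega B^{-1/2}$. Then $o(c,c')=\|G_{cc'}\|_F^2$. Put $\theta:=k^{-10}$.

**Theorem 2.** *Let $H$ be any real positive definite $n\times n$ matrix with $\mathbb E\,\Pi_\Omega\preceq\frac14k^{-30}I$. With probability at least $1-n^{-9}$, the following holds for every partition obtained from the singletons by repeatedly merging two clusters of overlap greater than $\theta$.*

1. *All clusters have size less than $k/2$, and $\|G\|\le2k^2$.*
2. *If all overlaps between distinct clusters are at most $2\theta$, then $\frac12B\preceq H_\Omega\preceq\frac32B$.*

The proof is in Appendix A. No symmetry, geometry or lower bound on the spectrum is assumed. The matrix $H_\Omega$ may be arbitrarily ill conditioned, but its near dependencies are confined to the clusters.

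Now let $H$ be stationary with symbol $1/y$. Then $\mathbb EX_\Omega$ is stationary, and we denote its symbol by $\chi[y]$. The map $\chi$ is monotone and positively homogeneous, preserves evenness, and satisfies $\chi[1]=q$. It also commutes with frequency shifts, because a shift conjugates $H$ and every $X_c$ by the same diagonal unitary matrix. Since $\mathbb E\Pi_\Omega$ has symbol $\chi[y]/y$,
$$\sum_\xi\chi[y](\xi)/y(\xi)=S. \tag{7}$$

Small clusters prevent $\chi$ from having isolated peaks. Put $\beta:=k^{-31}$; see Appendix B for the proof of the next lemma.

**Lemma 2.** *If $y$ is even and $\chi=\chi[y]\le\beta y$, then for all frequencies $\xi,m$,*
$$\chi(\xi)\le27\sum_{j=1}^{k^3}\chi(\xi+jm)+n^{-9}y(\xi). \tag{8}$$

## V. Choosing the auxiliary kernel

### A. Smoothing the spectrum

Let $\lambda$ be the symbol of $K$, scaled so that it equals $C_0$ at the frequency $(\lfloor N_a/2\rfloor)_a$. By (3), $1\le\lambda\le C_0^2n^\alpha$.

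Put $T:=k^{38}$. Let $\mathcal D$ be the set of frequencies $s$ whose coordinates have the form $s_a=\min\{2^{j_a}T,\lfloor N_a/2\rfloor\}$ with $j_a\ge0$, so that $|\mathcal D|=O(\log^Dn)$. Define
$$g_s(\xi):=\prod_a\prod_{j=1}^{\alpha}\Big(1+j\frac{N_a^2}{s_a^2}\sin^2\frac{\pi\xi_a}{N_a}\Big)^{-1}\asymp\prod_a\Big(1+\frac{|\xi_a|}{s_a}\Big)^{-2\alpha}, \tag{9}$$
$$\lambda_r:=1+\sum_{s\in\mathcal D}\min\Big\{\lambda(s),\frac{2^r-1}{|\mathcal D|}\Big\}\,g_s,\qquad r=0,1,\dots$$
Then $\lambda_0=1$ and $\lambda_r\le\lambda_{r+1}\le2\lambda_r$. For $r\ge k$ the sequence is constant, with value denoted by $\lambda'$. By (9), every $\lambda_r$ is moderate with exponent $2\alpha$ and constant $C$, and
$$\lambda_r(\xi)\le w(m)\,\lambda_r(\xi+m),\qquad w(m):=C\prod_a(1+|m_a|/T)^{2\alpha}\ge1. \tag{10}$$

Moreover, $\lambda'\approx\lambda$. Indeed, (3) and (9) give $\lambda(s)g_s(\xi)\le C\lambda(\xi)$ for every $s$. Conversely, the smallest $s$ with all $s_a\ge|\xi_a|$ has $g_s(\xi)\ge1/C$ and $\lambda(\xi)\le CT^{\alpha D}\lambda(s)$.

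### B. A self-consistent kernel

Suppose that $q\le\beta$. We raise the variance $1/y$ at each frequency from $1$ toward $\lambda'$, and stop where the sample would explain about a fraction $\beta$ of it. Precisely, let $y_0:=1$ and
$$y_{r+1}:=\max\{1/\lambda_{r+1},\ v_r^{\,1-1/k}\},\qquad v_r:=\max\{\chi[y_r]/\beta,\ y_r/8\}. \tag{11}$$
This resembles the self-consistent equation for the effective ridge in kernel regression [13], with a function of frequency in place of a scalar.

**Lemma 3.** *For every $r$:*

* *(a) $1/\lambda_r\le y_r\le1$ and $\chi[y_r]\le\beta y_r$.*
* *(b) $y_r(\xi+m)\le w(m)y_r(\xi)$.*
* *(c) $y_r=1/\lambda_r$ outside $\mathcal C$.*

*In addition, $y:=y_{k^2}$ satisfies*
$$y\le2/\lambda'+4\chi[y]/\beta. \tag{12}$$

Let $H$ have symbol $1/y$. If instead $q>\beta$, then $\mathcal C$ contains all frequencies, and we take $y=1$, $H=I$ and $B=I$. In both cases $H\preceq k^{O(1)}K$. The next lemma supplies a converse.

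**Lemma 4.** *With probability at least $1-n^{-9}$, every $f$ that vanishes on $\Omega$ satisfies $\|f\|_H^2\le k^{O(1)}\|f\|_K^2$.*

Lemmas 3 and 4 are proved in Appendices C and D.

### C. The spectral relations

We now derive (5) for any $B$ within constant factors of $H_\Omega$. The symbol of $H$ equals $\lambda'$ outside $\mathcal C$ and is at most $\lambda'$ inside. Thus $K\approx H+Q\Sigma Q^*$, and restriction to $\Omega$ gives the first relation.

For the second, take any $f$ and let $g$ attain the minimum in (2) with $c=\Omega$. Lemma 4 applied to $f-g$ gives
$$\|f\|_H\le\|g\|_H+k^{O(1)}(\|f\|_K+\|g\|_K)\le k^{O(1)}(\|f\|_K+\|g\|_H).$$
Since also $X_\Omega\preceq H^{-1}$ and $K^{-1}\preceq k^{O(1)}H^{-1}$, we obtain $K^{-1}+X_\Omega\approx H^{-1}$. Multiplying by $Q\Sigma^{1/2}$ and its adjoint yields the second relation, with $\Delta=\operatorname{diag}(\lambda y)$ on $\mathcal C$. Any constant-factor approximation of $y$ can be used in $\Delta$.

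## VI. Implementation and cost

### A. Fast products

The entry of $(I+\eta\Lambda_N)^{-1}$ at index difference $d=|i-j|$ is
$$\frac{(1-\rho)(\rho^d+\rho^{N-d})}{(1+\rho)(1-\rho^N)},\qquad \eta(1-\rho)^2=\rho,\quad0<\rho<1. \tag{13}$$
On each side of the diagonal, this is a sum of two separable terms. Multiplying by a sampled Kronecker product of such matrices therefore reduces to $O(1)$ weighted dominance sums, at cost $O(S\log^Dn)$ [14], [7]. By partial fractions in (9), the kernel with symbol $\lambda_r$ is $I$ plus a combination of $O(|\mathcal D|)$ such products.

Products with $\mathbf S_\Omega Q$ and its adjoint are nonuniform Fourier transforms on the boxes covering $\mathcal C$. Taylor expansion about a uniform grid computes each to error $\varepsilon n^{-C}$ with $O(\log^D(n/\varepsilon))$ FFTs [15].

Consider now a kernel whose symbol equals $\lambda_r$ outside $\mathcal C$. By the above, its sampled matrix can be applied, and $Sk^{O(1)}$ of its entries evaluated, in $Sk^{O(1)}\log^D(1/\varepsilon)$ operations. All matrices and inverses used below have norm $n^{O(1)}$, so the transform errors are negligible for large $C$.

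### B. Finding the clusters

We proceed in rounds. In each round, we list candidate pairs that include all pairs of overlap above $2\theta$. We link a pair if its computed overlap exceeds $3\theta/2$ and at least one member is new, that is, formed in the previous round. Initially all singletons are new. We then merge connected components.

By monotonicity of the overlap, this is a sequence of merges allowed in Theorem 2. A cluster formed in round $r$ has more than $r$ elements, so there are at most $k$ rounds. At termination all overlaps are at most $2\theta$.

Candidates are found by bit testing, as in [16]. A pair of overlap above $2\theta$ contains an entry $|G_{xx'}|>\tau:=k^{-6}$. Draw a vector $s$ whose independent entries are random signs with probability $k^{-17}$ and zero otherwise. Let $s^{(b)}$ be its restriction to the samples whose index has $b$th binary digit $1$. For each $x$, propose the index whose $b$th digit is $1$ exactly when $|(Gs^{(b)})_x|>\tau/2$.

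Given $s_{x'}\ne0$, the other samples contribute variance at most $k^{-17}\|G\|^2\le4k^{-13}$ to each test. By Chebyshev's inequality, their contribution exceeds $\tau/4$ with probability at most $64/k$. Thus $x'$ is proposed with probability at least $k^{-17}/2$, and $k^{18}$ repetitions miss it with probability at most $e^{-k/2}$. Clustering costs $Sk^{O(1)}$ in total.

### C. Computing the auxiliary kernel

We maintain $\tilde y_r$ within a factor $2$ of $y_r$, and equal to it outside $\mathcal C$. Then $\chi[\tilde y_r]\le4\beta\tilde y_r$, so Theorem 2 applies to the kernel with symbol $1/\tilde y_r$.

Draw a fresh pattern $\Omega'$, cluster it, and draw a vector $\sigma$ of random signs. The vector $u=\mathbf S_{\Omega'}^TB^{-1/2}G^{-1/2}\sigma$ has conditional covariance $X_{\Omega'}$, whatever the partition. When clustering succeeds, $\|G-I\|\le1/2$ and $u$ is computed by the binomial series.

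The variable $|e_\xi^*u|^2$ has mean $\chi[\tilde y_r](\xi)$. It is subexponential with scale $O(\tilde y_r(\xi))$, because $e_\xi^*X_{\Omega'}e_\xi\le\tilde y_r(\xi)$. By Bernstein's inequality, an average of $k^{70}$ independent copies has error at most $k^{-34}\tilde y_r(\xi)$ for all $\xi\in\mathcal C$, except with probability $e^{-k}$.

Using this average in (11) changes $v_r$ by a relative amount at most $8k^{-3}$. The update (11) is nonexpansive in the metric $\|\log(y/y')\|_\infty$. After $k^2$ steps the accumulated error is thus at most $16/k<\log2$, as required. Clustering the actual $\Omega$ with the final kernel gives $B$ with $\frac14B\preceq H_\Omega\preceq3B$.

### D. Solving the system

If $\kappa^{-1}M\preceq A\preceq\kappa M$, the iteration $x\leftarrow x+\kappa^{-1}M^{-1}(b-Ax)$ contracts the error in the energy norm by $1-\kappa^{-2}$. Errors in individual steps accumulate by a factor at most $\kappa^2$.

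Apply this iteration to $K_\Omega$, with preconditioner $B+\Phi\Phi^*$. Evaluate (6) to accuracy $\varepsilon n^{-C}$ by the same iteration, with preconditioner $\Delta$. By (5), each loop takes $k^{O(1)}\log(1/\varepsilon)$ steps. The failure probabilities sum to $k^{O(1)}n^{-9}$, which proves Theorem 1.

For Corollary 1, fix an integer $\ell>p$ and write $x^{-p}$ as a constant times $\int_0^\infty s^{\ell-p-1}(x+s)^{-\ell}ds$. In the variable $\log s$, the integrand is analytic in a strip and decays exponentially. The trapezoidal rule with $O(\log^2(n/\varepsilon))$ nodes therefore has relative error $\varepsilon n^{-C}$ on $1\le x\le1+4n^2$ [17].

Each resulting kernel is a derivative in $s$ of a rescaled resolvent (13). Its entries are polynomials in $d$ times $\rho^{\pm d}$, so dominance sums apply again. A product with $K_\Omega$ thus costs $S\log^{O(1)}(n/\varepsilon)$, and the corollary follows.

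## VII. Conclusions

Under random sampling, RRMCEX with a clusterwise noise model preconditions KKMCEX, and the unapproximated estimate is available at almost linear cost even without regularization.

The result is asymptotic: the exponents of $k$ are large, and we report no numerical tests. It also requires periodic grids and polynomial spectral decay, so diffusion kernels, bandlimited kernels and irregular graphs are not covered. Theorem 2 has none of these restrictions, which makes it a starting point for those cases.

## Appendix

### A. Proof of Theorem 2

Let $\mathcal F$ be the smallest family that contains the singletons and contains $c\cup c'$ whenever $c,c'\in\mathcal F$ are disjoint, $o(c,c')>\theta$ and $|c\cup c'|\le k$. Then $|\mathcal F|\le n^k$. Put
$$M(z):=\sum_{c\in\mathcal F}z^{|c|}\Pi_c,\qquad U_c:=H^{1/2}\mathbf S_c^TH_c^{-1/2}.$$
The matrix $U_c$ is an isometry with $U_cU_c^T=\Pi_c$. A *packing* is a set of disjoint members of $\mathcal F$. Its Gram matrix is $G=[U_c^TU_{c'}]$, and $\|G\|=\|\sum_c\Pi_c\|$.

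We first need a lemma. Its proof combines the splitting argument of [18] with decoupling as in [19].

**Lemma 5.** *Suppose $\|M(z)\|\le k^{-30}$ and $\Omega$ has density $z$. With probability at least $1-e^{-k}$, every packing inside $\Omega$ has $\|G\|\le2k^2$, and also $\|G-I\|\le1/2$ if its pairwise overlaps are at most $2\theta$.*

*Proof.* Call a packing bad if it violates the conclusion. For one point $x$ at a time, replace the indicator of $x\in\Omega$ by independent copies, one for each $c\ni x$. A packing uses at most one copy.

Given all other variables, the presence of a bad packing is therefore certain, impossible, or equivalent to one of a nonempty set of copies being $1$. In the last case its probability was $z$ and is now at least $z$. Hence it suffices to treat a random family $\mathcal R$ that contains each $c$ independently with probability $z^{|c|}$.

We apply Lemma 1 throughout with $u=k^2$. It first gives $\|\sum_{c\in\mathcal R}\Pi_c\|\le2k^2$. Next, for every $c\in\mathcal F$,
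$$\sum_{c'}z^{|c'|}o(c,c')=\operatorname{Tr}(\Pi_cM(z))\le k^{-29},\qquad \sum_{c':\,o(c,c')>\theta}z^{|c'|}\le k^{-19}. \tag{14}$$

Let $E$ be indexed by $\mathcal F\times\mathcal F$, with block $U_c^TU_{c'}$ if $o(c,c')\le2\theta$ and block zero otherwise. Its diagonal blocks vanish. Let $P:=\operatorname{diag}(z^{|c|}I)$. Before any block is deleted, the matrix $P^{1/2}[U_c^TU_{c'}]P^{1/2}$ has norm $\|M(z)\|$. The deleted part has norm at most $k^{-19}$, by the weighted Schur test and (14). Thus $\|P^{1/2}EP^{1/2}\|\le2k^{-19}$.

Fix a bipartition of $\mathcal F$, and let $R_0,R_1$ be the coordinate projections onto the members of $\mathcal R$ in its two parts. Summing over the selected block rows, Lemma 1 and (14) give
$$\|R_0EP^{1/2}\|^2\le8k^{-38}+k^2k^{-29}\le2k^{-27},$$
$$\max_{c'}\|R_0E_{\cdot c'}\|_F^2\le2k^{-29}+2\theta k^2\le3k^{-8}.$$
Condition on $R_0$ and sum over the block columns selected by $R_1$. Lemma 1 now gives
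$$\|R_0ER_1\|^2\le4k^{-27}+3k^{-6}\le4k^{-6}.$$

Label the members of $\mathcal F$ by distinct strings of $k^2$ bits, and apply this bound to the bipartition defined by each bit. The pairs whose labels first differ at bit $b$ form a pinching of the corresponding $R_0ER_1+R_1ER_0$. The restriction of $E$ to $\mathcal R$ therefore has norm at most $k^2\cdot2k^{-3}\le1/2$. For a packing with overlaps at most $2\theta$, the matrix $G-I$ is a principal submatrix of this restriction.

The total failure probability is at most $4k^3n^ke^{-k^2}\le e^{-k}$. ∎

We next show that $\|M(q)\|\le k^{-30}$. Otherwise, by continuity, $\|M(z)\|=k^{-30}$ for some $z<q$. Sample $\Omega$ at density $z$. Call $c\in\mathcal F$ *isolated* if $c\subseteq\Omega$ and no member of $\mathcal F$ inside $\Omega\setminus c$ has overlap above $\theta$ with $c$. By (14), this has probability at least $z^{|c|}/2$.

Distinct isolated sets are disjoint. Indeed, suppose $c_2$ meets $c_1$ without being contained in it. In a merge tree of $c_2$, take a minimal node that meets both $c_1$ and its complement. One child lies inside $c_1$, the other lies outside, and their overlap exceeds $\theta$. By monotonicity, $c_1$ is not isolated.

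The isolated sets thus form a packing with overlaps at most $\theta$. On the event of Lemma 5 their projections sum to at most $\frac32\Pi_\Omega$, and they always sum to at most $nI$. Since $\mathbb E\Pi_\Omega$ increases with the density, taking expectations gives
$$\tfrac12\|M(z)\|\le\tfrac38k^{-30}+ne^{-k}<\tfrac12k^{-30},$$
a contradiction. So (14) and Lemma 5 hold at $z=q$.

It remains to bound the sizes. Let $m_j$ be the sum of $q^{|c|}$ over $c\in\mathcal F$ with $|c|\ge2^j$. Then $m_0\le\operatorname{Tr}M(q)\le n$. A member of size at least $2^{j+1}$ arises by merging two members, one of size at least $2^j$. Hence (14) gives $m_{j+1}\le k^{-19}m_j$. With $J=\log_2k$, so that $J^2\ge\log_2n$,
$$m_{J-1}\le n\,2^{-19J(J-1)}\le n^{-10}.$$
Except with this probability, $\Omega$ contains no member of size at least $k/2$. By induction, every allowed merge then produces a member of $\mathcal F$ of size below $k/2$. Lemma 5 completes the proof. ∎

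### B. Proof of Lemma 2

We use a Turán-type bound, versions of which are known for Fourier-sparse signals [20]. If $v(j)=\sum_{i=1}^ka_iz_i^j$ with $|z_i|=1$, then
$$|v(0)|^2\le9\sum_{j=1}^{k^3}|v(j)|^2. \tag{15}$$

To prove it, let $\rho=e^{-1/k}$ and $P_0(z)=(1-z)\sum_{j=0}^{k^2-1}(\rho z)^j$. On the unit circle, $|1-\rho z|^2\ge\rho|1-z|^2$, so $|P_0|\le e^{1/(2k)}(1+e^{-k})$. The polynomial $\sum_jp_jz^j:=\prod_iP_0(z/z_i)$ has degree $k^3$ and constant term $1$. It vanishes at every $z_i$ and is bounded by $3$ on the circle. Therefore $\sum_jp_jv(j)=0$ and $\sum_j|p_j|^2\le9$, and Cauchy–Schwarz gives (15).

On the event of Theorem 2, merging until no merge is possible gives clusters with
$$\tfrac23\sum_cX_c\preceq X_\Omega\preceq2\sum_cX_c.$$
Apply (15) to each coordinate of $H_c^{-1/2}\mathbf S_ce_{\xi+jm}$ and sum over the clusters. This yields
$$e_\xi^*X_\Omega e_\xi\le27\sum_{j=1}^{k^3}e_{\xi+jm}^*X_\Omega e_{\xi+jm}.$$
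Outside that event, the left side is at most $y(\xi)$. Taking expectations proves (8). ∎

### C. Proof of Lemma 3

Since $q\le\beta$, we have $y_1\le y_0$. Monotonicity of (11) then gives $y_{r+1}\le y_r$ for all $r$. Thus $n^{-O(1)}\le v_r\le1$, and so $v_r\le v_r^{1-1/k}\le2v_r$. In particular, $\chi[y_r]/\beta\le y_{r+1}\le y_r$, which proves (a).

Part (b) follows by induction from (10), since $\chi$ is monotone, homogeneous and commutes with shifts.

For (c), assume the claim at step $r$ and fix $\xi\notin\mathcal C$, with coordinates in $(-N_a/2,N_a/2]$. Put $b_a:=\min\{\langle\xi_a\rangle,N_a/4\}$. Let $m_a$ range over the integers with $|m_a|\le b_a/k^3$ that are nonnegative if $\xi_a\ge0$ and nonpositive otherwise. There are at least $k^{-3D}\prod_ab_a>k^{35}S$ such vectors $m$.

For each $1\le j\le k^3$, the frequencies $\zeta=\xi+jm$ are distinct. They satisfy $\min\{\langle\zeta_a\rangle,N_a/4\}\ge b_a$, so they lie outside $\mathcal C$. They also satisfy $\langle\zeta_a\rangle\le2\langle\xi_a\rangle$. Since $\lambda_r$ is moderate, $y_r(\zeta)\le Cy_r(\xi)$. Averaging (8) over $m$ and using (7),
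$$\chi[y_r](\xi)/y_r(\xi)\le Ck^{-32}+n^{-9}\le\beta/8.$$
Hence $v_r^{1-1/k}\le y_r/4\le1/\lambda_{r+1}$ at $\xi$, which is the claim at step $r+1$.

Finally, for $r\ge k$ the update (11) is a fixed map that contracts $\|\log(y/y')\|_\infty$ by $1-1/k$. At $r=k^2$ we therefore have
$$y_r\le2y_{r+1}\le\max\{2/\lambda',\ 4\chi[y_r]/\beta,\ y_r/2\},$$
which implies (12). ∎

### D. Proof of Lemma 4

Let $\Gamma$ be the set of frequencies with $\langle\xi_a\rangle\le N_a/(4T)$ for at least one $a$. Split $f=\sum_\xi f_\xi e_\xi$ as $f^0+f^1$, with spectra inside and outside $\Gamma$. By (3), $\lambda\le C_0^2(4T)^{\alpha D}$ outside $\Gamma$. Since $y\le1$,
$$\|f^1\|_H^2\le\|f^1\|^2\le k^{O(1)}\|f\|_K^2. \tag{16}$$
It remains to bound $\|f^0\|_H$.

Suppose first that $q>\beta$, so that $H=I$. As $|\Gamma|/n\le D/T$, Lemma 1 with $u=k$ gives, simultaneously for all $f^0$,
$$\|\mathbf S_\Omega f^0\|^2\ge(q/2-Dk/T)\|f^0\|^2\ge\beta\|f^0\|^2/4.$$
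Since $\mathbf S_\Omega f^0=-\mathbf S_\Omega f^1$, the result follows from (16).

Now let $q\le\beta$ and $\chi=\chi[y]$. The idea is that dilated windows extract many independent patterns of density $q$ from the single set $\Omega$.

*Dilated windows.* Fix an integer $t\in[k^{34},T]$. Put
$$W_a:=\max\{1,\lfloor N_a/t\rfloor\},\qquad \mathcal W:=\prod_a\{0,\dots,W_a-1\},\qquad W:=|\mathcal W|.$$
The map $i\mapsto x+ti$ is injective on $\mathcal W$. Hence $\Omega_x:=\{i\in\mathcal W:x+ti\in\Omega\}$ is distributed as $\Omega\cap\mathcal W$. Define
$$(A_xf)(i):=f(x+ti),\qquad Y_x:=A_x^TX_{\Omega_x}A_x,\qquad Y:=\frac1W\sum_{x\in\mathcal Z}Y_x.$$
Since $H\succeq I$, we have $Y\preceq I$. If $f$ vanishes on $\Omega$, then $Yf=0$, and so
$$(f^0)^*Yf^0=(f^1)^*Yf^1\le\|f^1\|^2. \tag{17}$$

We will need a smooth window. In coordinate $a$, convolve $\nu:=2\alpha+2$ uniform distributions on $\{0,\dots,\lceil W_a/\nu\rceil-1\}$, and let $\psi$ be the product over coordinates. This is a probability vector supported on $\mathcal W$, and its unnormalized Fourier transform obeys
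$$|\hat\psi(m)|\le C\prod_a(1+|m_a|W_a/N_a)^{-\nu}.$$
Since $N_a/W_a\le2T$,
$$\sum_m|\hat\psi(m)|\,w(m)\le Cn/W. \tag{18}$$

*The mean of $Y$.* Let $\Psi_x$ denote multiplication by $\psi(\cdot-x)$. The matrix $\sum_x\Psi_xH\Psi_x$ is stationary, with symbol $n^{-1}\sum_m|\hat\psi(m)|^2/y(\xi+m)$. By Lemma 3(b) and (18), it is at most $(C/W)H$. By duality,
$$\Big\|\sum_x\Psi_xg_x\Big\|_H^2\le\frac CW\sum_x\|g_x\|_H^2$$
for any functions $g_x$.

If each $g_x$ interpolates a given function on $\Omega\cap(x+\mathcal W)$, then $\sum_x\Psi_xg_x$ interpolates it on $\Omega$. So (2) gives
$$X_\Omega\preceq\frac CW\sum_xX_{\Omega\cap(x+\mathcal W)}.$$
The vector $A_xe_\xi$ equals $e_{t\xi}$ up to a phase. Consequently $\mathbb EY$ is stationary, with symbol
$$\frac nW\,\mathbb E\,e_{t\xi}^*X_{\Omega\cap\mathcal W}e_{t\xi}\ \ge\ \chi(t\xi)/C. \tag{19}$$

*The size of one term.* We claim that for every $\zeta$,
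$$\frac Wn\sum_{\xi\in\Gamma}|\hat\psi(\zeta-t\xi)|\le\frac Ct. \tag{20}$$
The set $\Gamma$ is a union of $D$ product sets, each with one restricted coordinate, and on each of them the sum factors. In an unrestricted coordinate, $t\xi_a$ runs $h$ times through the multiples of $h=\gcd(t,N_a)\le N_a/W_a$, so the factor is at most $C$. In the restricted coordinate, the points $t\xi_a$ are $t$-separated and $t\le N_a/W_a\le2t$, so the factor is at most $C/t$. This proves (20).

The function $\varphi:=\sum_{x\in\mathcal W-\mathcal W}\psi(\cdot-x)$ equals $1$ on $\mathcal W$, and $|\hat\varphi|\le2^DW|\hat\psi|$. The Fourier coefficients of $g:=\varphi\cdot A_xf^0$ thus satisfy
$$|g_\zeta|\le\frac{CW}n\sum_{\xi\in\Gamma}|\hat\psi(\zeta-t\xi)|\,|f_\xi|.$$
Using (2), then Cauchy–Schwarz with (20), and then Lemma 3(b) with (18),
$$(f^0)^*Y_xf^0\le\sum_\zeta y(\zeta)|g_\zeta|^2\le\frac Ct\sum_{\xi\in\Gamma}y(t\xi)|f_\xi|^2. \tag{21}$$

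*Concentration.* The matrix $Y_x$ depends only on the entries in $x+t\mathcal W$. Each such set meets at most $2^DW$ of these sets, itself included. As in [21], greedy coloring splits the $Y_x$ into at most $2^DW$ classes, each consisting of independent matrices.

Compress to the frequencies in $\Gamma$, normalize by $y(t\xi)^{-1/2}$, and apply Lemma 1 to each class with $R=C/t$ and $u=k$. Summing over the classes and using (19), we obtain for all $f^0$
$$(f^0)^*Yf^0\ge\sum_{\xi\in\Gamma}\Big(\frac{\chi(t\xi)}C-\frac{Ck}t\,y(t\xi)\Big)|f_\xi|^2,$$
except with probability $2^Dn^2e^{-k}$.

Bound $y(t\xi)$ by (12). Since $k/(t\beta)\le k^{-2}$, the resulting multiple of $\chi(t\xi)$ is absorbed in the first term. Also $1/\lambda'(t\xi)\le k^{O(1)}/\lambda(\xi)$, because $\langle t\xi_a\rangle\le t\langle\xi_a\rangle$. Together with (16) and (17), this shows that every $f$ vanishing on $\Omega$ satisfies
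$$\sum_{\xi\in\Gamma}\chi(t\xi)|f_\xi|^2\le k^{O(1)}\|f\|_K^2. \tag{22}$$

*Removing the dilation.* Apply (22) at $t_j:=1+jk^{34}$ for $1\le j\le k^3$. The total failure probability is below $n^{-9}$. Lemma 2 with $m=k^{34}\xi$, combined with (12), gives
$$y(\xi)\le\frac4{\lambda'(\xi)}+\frac{216}\beta\sum_{j=1}^{k^3}\chi(t_j\xi).$$
Multiplying by $|f_\xi|^2$ and summing over $\Gamma$ yields $\|f^0\|_H^2\le k^{O(1)}\|f\|_K^2$. ∎
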